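# WHEN DOES CONVERGENCE OF THE JACOBIAN AUGMENTED LAGRANGIAN METHOD IMPLY CONVERGENCE OF THE GAUSS–SEIDEL METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian decomposition of the augmented Lagrangian method is commonly regarded as less stable than the Gauss–Seidel decomposition. We determine for how many blocks this is a theorem. Take the unit multiplier step, and suppose that the Jacobian method converges for a separable equality-constrained convex quadratic program with uniquely solvable subproblems. With at most four blocks, the Gauss–Seidel method with the same penalty then converges in every fixed order. It also converges for every solvable structured variational inequality with the same constraint matrices whose mappings are continuous and at least as monotone. With five or more blocks, there are strongly convex quadratic programs for which the Jacobian method converges and every fixed order diverges. The exact limit drops to three blocks if the order may change between iterations. It drops to two if the quadratic program in the hypothesis is replaced by a nonsymmetric strongly monotone affine problem. For a multiplier step $0<\gamma<4/3$, the fixed-order comparison holds for $m$ blocks if and only if $m(2-\gamma)\le4$.

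*2020 Mathematics Subject Classification.* Primary: 65K15, 49M27; Secondary: 90C25, 65F10.

*Key words and phrases.* Variational inequality, Jacobian decomposition, Gauss–Seidel decomposition, alternating direction method, comparison theorem.

## 1. Introduction

The object of this paper is a structured variational inequality with $m\ge2$ blocks: find $v^*\in\mathcal V=\mathcal Y\times\mathbb R^l$ with

$$G(v^*)^T(v-v^*)\ge0,\qquad\forall v\in\mathcal V,\tag{1}$$

where

$$v=\begin{pmatrix}y\\ \lambda\end{pmatrix},\qquad G(v)=\begin{pmatrix}g(y)-B^T\lambda\\ By-b\end{pmatrix},\qquad g(y)=\begin{pmatrix}g_1(y_1)\\ \vdots\\ g_m(y_m)\end{pmatrix}.\tag{2}$$

Here $B=(B_1,\dots,B_m)$, the set $\mathcal Y$ is a product of nonempty closed convex sets $\mathcal Y_i\subseteq\mathbb R^{n_i}$, and each $g_i$ is continuous and monotone on $\mathcal Y_i$. A solution is assumed to exist. When the $g_i$ are gradients, (1)-(2) is the optimality system of a separable convex program with the constraint $By=b$.

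There are two classical ways to decompose the augmented Lagrangian method with penalty $\beta>0$. The Gauss–Seidel method, also called the multi-block alternating direction method, computes $y_1^k,\dots,y_m^k$ in turn, with $y_i^k\in\mathcal Y_i$ determined by

$$(y_i-y_i^k)^T\Big\{g_i(y_i^k)-B_i^T\Big[\lambda^{k-1}-\beta\Big(\sum_{j\le i}B_jy_j^k+\sum_{j>i}B_jy_j^{k-1}-b\Big)\Big]\Big\}\ge0,\quad\forall y_i\in\mathcal Y_i.\tag{3}$$

It then sets

$$\lambda^k=\lambda^{k-1}-\gamma\beta(By^k-b).\tag{4}$$

The standard step is $\gamma=1$, and we allow $0<\gamma<2$. With the standard step, the method converges for two blocks [4] and may diverge for three [2]. Han and Yuan [5] proved convergence for strongly convex programs with moduli $\mu_i$ when $\beta<\min_i2\mu_i/(3(m-1)\|B_i\|^2)$. Tao and Yuan [12] require only $m-2$ strongly convex blocks, again with a restricted penalty.

The Jacobian method keeps (4) and solves in parallel

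$$(y_i-y_i^k)^T\Big\{g_i(y_i^k)-B_i^T\Big[\lambda^{k-1}-\beta\Big(B_iy_i^k+\sum_{j\ne i}B_jy_j^{k-1}-b\Big)\Big]\Big\}\ge0,\quad\forall y_i\in\mathcal Y_i.\tag{5}$$

He, Hou and Yuan [6] showed that it may diverge already for two blocks. It converges under strong convexity with a restricted penalty, by Wang, Desai and He [14], and for nearly orthogonal blocks, by Deng et al. [3]. The latter authors also express the usual view that, at equal penalty, it is the likelier of the two methods to diverge.

Yan [16], however, states a penalty range for (5) that is three times as long as the range of [5] for (3). That range needs a correction (see Remark 1), but it raises a question that sufficient conditions cannot settle:

*Can the Jacobian method converge while the Gauss–Seidel method, with the same data and parameters, diverges?*

For linear equations the corresponding question is classical. The Stein–Rosenberg theorem [11] excludes this behavior under a sign condition. It is also excluded for symmetric positive definite systems of any size, where the Gauss–Seidel iteration always converges [13]. For augmented Lagrangians, large proximal terms make the Jacobian method convergent without giving the same guarantee to the Gauss–Seidel method [3, 15]. For the unmodified methods (3) and (5), we know of neither a comparison theorem for $m\ge3$ nor a separating example.

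We show that the answer is governed by the number of blocks. For $\gamma=1$, and under the assumptions of Section 2, the results are as follows.

| The Jacobian method converges for | Gauss–Seidel order | Gauss–Seidel convergence is guaranteed exactly when |
|---|---|---|
| an equality-constrained convex quadratic program | fixed | $m\le4$ (Theorems 3.6 and 4.2) |
| an equality-constrained convex quadratic program | changing arbitrarily | $m\le3$ (Theorems 3.7, 4.2 and 4.3) |
| a strongly monotone affine problem | fixed | $m=2$ (Remark 2 and Theorem 4.4) |

In the first two rows, the conclusion extends to all problems (1)-(2) with the same $B$ whose mappings are at least as monotone as the gradients of the quadratic program. In the first row, it also covers every fixed arrangement of the blocks into consecutive parallel stages. For $0<\gamma<4/3$, the condition of that row becomes $m(2-\gamma)\le4$.

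The positive results come from factoring the matrix that decides Jacobian convergence. The factors give new variables in which the problem data disappear from the error estimates, leaving inequalities that depend only on $m$ and $\gamma$.

Section 2 fixes the notation. Section 3 proves the comparison theorems, Section 4 shows that they are sharp, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|x\|_A^2=x^TAx$ for $A\succeq0$, and $x^H$ for the conjugate transpose. The vector of ones is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. An $m\times m$ matrix $A$ acts on an $m$-tuple $z$ of vectors of equal length by $(Az)_i=\sum_jA_{ij}z_j$.

Let $M=\operatorname{diag}(M_1,\dots,M_m)$, where the $M_i$ are symmetric. We assume throughout that

$$M_i\succeq0,\qquad M_i+B_i^TB_i\succ0,\qquad i=1,\dots,m.$$

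**Definition 2.1.**

a) The class $\mathcal P(B,M)$ consists of the solvable problems (1)-(2) with constraint matrix $B$ and continuous mappings satisfying
$$(y_i-y_i')^T\big(g_i(y_i)-g_i(y_i')\big)\ge\|y_i-y_i'\|_{M_i}^2,\qquad\forall y_i,y_i'\in\mathcal Y_i.$$

b) The *model problem* of the class is $\min\{\frac12y^TMy: By=0\}$. Thus $g(y)=My$, $b=0$ and $\mathcal Y_i=\mathbb R^{n_i}$.

c) A method *converges* for a problem if $v^k$ tends to a solution for every $v^0\in\mathcal V$. It *diverges* if $\{v^k\}$ is unbounded for some $v^0$.

The choice $M_i=\mu_iI$ with $\mu_i>0$ gives the strongly monotone setting of [16]. The choice $M_i=0$ is allowed when $B_i$ has full column rank. Every subproblem is continuous and strongly monotone, and hence has a unique solution. Every solvable equality-constrained quadratic program with Hessian $M$ and constraint matrix $B$ is a translate of the model problem.

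Finally, put

$$K=\beta B^TB,\qquad D=\operatorname{diag}(K_{11},\dots,K_{mm}),\qquad E=K-D,$$

$$R=2M+(2-\gamma)K,\qquad C=R-4E=2M+4D-(2+\gamma)K.\tag{6}$$

## 3. Convergence analysis

We first state a scheme that contains both decompositions.

**Augmented Lagrangian method with a staged decomposition for (1)-(2)**

**S0.** Choose $v^0\in\mathcal V$, $\beta>0$ and $\gamma\in(0,2)$. Set $k=1$.

**S1.** Partition $\{1,\dots,m\}$ into an ordered list of stages.

**S2.** Process the stages in order. For all $i$ in the current stage, solve (5) in parallel, with $y_j^{k-1}$ replaced by $y_j^k$ for each $j$ in an earlier stage.

**S3.** Compute $\lambda^k$ by (4), increase $k$ by one, and return to S1.

One stage gives the Jacobian method, and $m$ stages give a Gauss–Seidel order. Define a zero-one matrix $N_k$ by setting $(N_k)_{ij}=1$ exactly when $j\ne i$ and $j$ is not in an earlier stage than $i$. Let $U_k$ be the matrix with blocks $(N_k)_{ij}K_{ij}$, and put $d^k=y^k-y^{k-1}$. Step S2 then reads

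$$(y-y^k)^T\big\{g(y^k)-B^T\lambda^{k-1}+\beta B^T(By^k-b)-U_kd^k\big\}\ge0,\qquad\forall y\in\mathcal Y.\tag{7}$$

The Jacobian method has $U_k=E$. Every Gauss–Seidel order has $N_k+N_k^T=J-I$ and $U_k+U_k^T=E$.

In this section the problem belongs to $\mathcal P(B,M)$. For a solution $v^*$, put

$$e^k=y^k-y^*,\qquad L_k=\frac{\|\lambda^k-\lambda^*\|^2}{\gamma\beta}.$$

The first two lemmas do not use the special form of $U_k$, except where the Jacobian method is named.

**Lemma 3.1.** *Let $\{v^k\}\subset\mathcal V$ satisfy (7) and (4), with a bounded sequence of matrices $U_k$.*

*(a) For $k\ge1$,*
$$L_k+\|e^k\|_R^2-2(e^k)^TU_kd^k\le L_{k-1}.\tag{8}$$

*(b) If $d^k\to0$ and $By^k\to b$, then every cluster point of $\{v^k\}$ is a solution.*

*(c) Consider the model problem with $U_k=U$ constant. If $s\in\mathbb C\setminus\{0,1\}$ and*
$$H(s)=M+\Big(\frac\gamma s+1-\gamma\Big)K-sU\tag{9}$$
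*is singular, then the linear recursion has a nonzero solution $v^k=(1-s)^{-k}v^0$, possibly complex.*

*Proof.* (a) Take $y=y^*$ in (7) and $v=(y^k,\lambda^*)$ in (1). Adding the two inequalities and using (4) gives
$$\|e^k\|_M^2\le(Be^k)^T(\lambda^k-\lambda^*)-(1-\gamma)\|e^k\|_K^2+(e^k)^TU_kd^k.$$
By (4), $2(Be^k)^T(\lambda^k-\lambda^*)=L_{k-1}-L_k-\gamma\|e^k\|_K^2$. This proves (8).

(b) Pass to the limit in (7) along a subsequence, using the continuity of $g$.

(c) If $H(s)x=0$ with $x\ne0$, substitute $v^0=(x,-\gamma\beta Bx/s)$. $\square$

The Jacobian method is a proximal augmented Lagrangian method with the indefinite proximal matrix $-E$. The next lemma is a tool adapted from that point of view. Its constant $(2+\gamma)/4$, visible in (6), is the optimal proximal constant of He, Ma and Yuan [7].

**Lemma 3.2.** *(a) If $U_k=U$ is symmetric and $R-4U\succ0$, then every sequence in $\mathcal V$ satisfying (7) and (4) tends to a solution.*

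*(b) The Jacobian method converges for the model problem if and only if $C\succ0$. In that case it converges for every problem in $\mathcal P(B,M)$.*

*Proof.* (a) Put $C'=R-4U$ and $V_k=L_k+\frac14\|e^k\|_{R+C'}^2$. Expanding the squares shows that (8) is the inequality
$$V_k+\tfrac14\|e^k+e^{k-1}\|_R^2+\tfrac14\|d^k\|_{C'}^2\le V_{k-1}.$$
Hence $\{v^k\}$ is bounded, $d^k\to0$ and $B(e^k+e^{k-1})\to0$. It follows that $By^k\to b$, so any cluster point is a solution. Take that cluster point as $v^*$. Then the nonincreasing sequence $V_k$ tends to zero.

(b) If $C\succ0$, apply (a) with $U=E$. Otherwise, note that $H(s)$ is symmetric for real $s$, that $H(1)=M+D\succ0$, and that $H(2)=C/2$ is not positive definite. So $H(s)$ is singular for some $s\in(1,2]$. Since $(1-s)^{-1}\le-1$, Lemma 3.1(c) gives a real sequence that does not converge. $\square$

**Remark 1.** Let $\gamma=1$, $m=2$, $B_1=B_2=1$ and $M_1=M_2=1$. Then $C$ has the eigenvalue $2-2\beta$, so the Jacobian method does not converge for $\beta\ge1$. Theorem 3.3 of [16] would allow $\beta\le2$. Its proof bounds $\|\sum_iB_ie_i\|^2$ by $\sum_i\|B_ie_i\|^2$, which omits a factor $m$. We do not use that theorem.

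We now put the hypothesis $C\succ0$ to work. Choose $c>0$ and a square matrix $F=(F_1,\dots,F_m)$ such that
$$C-cI=(2+\gamma)F^TF.$$
Define
$$z^k=(F_1e_1^k,\dots,F_me_m^k),\qquad\zeta^k=z^k-z^{k-1},$$
$$\Phi_N(z,z')=\big\langle z,(4I-(2-\gamma)J)z\big\rangle+2\big\langle z,N(z-z')\big\rangle.$$
The form $\Phi_N$ contains none of $B$, $M$ and $\beta$.

**Lemma 3.3.** *Suppose that $C\succ0$. Then the staged method satisfies*
$$L_k+c\|e^k\|^2+\Phi_{N_k}(z^k,z^{k-1})\le L_{k-1},\qquad k\ge1.\tag{10}$$
*If $\gamma=1$ and every iteration uses a Gauss–Seidel order, then also*
$$\|e^k\|_K^2+\Phi_{N_{k-1}}(\zeta^k,\zeta^{k-1})\le\|e^{k-1}\|_K^2,\qquad k\ge2.\tag{11}$$

*Proof.* Comparing blocks in the factorization gives
$$R_{ii}=cI+(2+\gamma)F_i^TF_i,\qquad K_{ij}=-F_i^TF_j\quad(i\ne j).$$
Thus, for any $x,x'$, and with $z_i=F_ix_i$ and $z_i'=F_ix_i'$,
$$\|x\|_R^2-2x^TU_k(x-x')=c\|x\|^2+\Phi_{N_k}(z,z').\tag{12}$$
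Together with (8), this proves (10).

For (11) we compare consecutive subproblems, a standard device (see, e.g., [12, Lemma 3.3]). When $\gamma=1$, the expression in braces in (7) equals $g(y^k)-B^T\lambda^k-U_kd^k$. Test iteration $k$ with $y^{k-1}$ and iteration $k-1$ with $y^k$, and add:
$$\|d^k\|_M^2\le-(d^k)^TKe^k+(d^k)^TU_kd^k-(d^k)^TU_{k-1}d^{k-1}.$$
The matrices $U_k$ and $U_{k-1}$ have the same symmetric part. Moreover, $2(d^k)^TKe^k=\|e^k\|_K^2-\|e^{k-1}\|_K^2+\|d^k\|_K^2$. Therefore
$$\|e^k\|_K^2+\|d^k\|_R^2-2(d^k)^TU_{k-1}(d^k-d^{k-1})\le\|e^{k-1}\|_K^2,$$
and (12) gives (11). $\square$

For fixed stages we shall sum (10) by Fourier transform, in the spirit of the method of integral quadratic constraints [9]. This requires the following inequality.

**Lemma 3.4.** *Let $m\le5$ and $m(2-\gamma)\le4$. Let $N$ be the matrix of any ordered list of stages. For $|w|=1$ and $s=1-w$,*
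$$\Gamma_N(w):=4I-(2-\gamma)J+sN+\bar sN^T\succeq0.$$

*Proof.* The matrix increases with $\gamma$, so we may take $\gamma=2-4/m$. Put $\kappa=1-\gamma=4/m-1$. By conjugation and continuity, it suffices to treat $w=e^{\mathrm i\theta}$ with $0<\theta<\pi$. Number the blocks in the order of their stages.

First let $N=N^0$, the strictly upper triangular matrix of ones. Put $u=w+\kappa$ and $p=w+3$. The entries of $\Gamma_{N^0}$ are $3-\kappa$ on the diagonal, $-u$ above it, and $-\bar u$ below it.

Add a number $x$ to every entry of the leading $n\times n$ submatrix. The determinant is affine in $x$. It equals $p^n$ at $x=u$ and $\bar p^{\,n}$ at $x=\bar u$. The leading principal minor, which is the value at $x=0$, is therefore
$$\frac{u\bar p^{\,n}-\bar up^n}{u-\bar u}=|p|^n\,\frac{\sin(\alpha-n\varphi)}{\sin\alpha},\qquad\alpha=\arg u,\quad\varphi=\arg p.$$
Both angles lie in $(0,\pi)$. So all leading minors are positive once we show that $\alpha>m\varphi$.

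Both angles tend to zero as $\theta\downarrow0$. With $t=\cos\theta$, their derivatives in $\theta$ are
$$\alpha'=\frac{1+\kappa t}{1+2\kappa t+\kappa^2},\qquad\varphi'=\frac{1+3t}{10+6t}<\frac14.$$
If $m\le4$, then $0\le\kappa\le1$, and so $\alpha'\ge1/(1+\kappa)=m/4>m\varphi'$. If $m=5$, then $\kappa=-1/5$, and
$$\alpha'-5\varphi'=\frac{30(1-t)^2}{(13-5t)(5+3t)}>0.$$
Hence $\Gamma_{N^0}\succeq0$.

For general stages, let $\mathcal S\subseteq\mathbb C^m$ be the space of vectors that are constant on each stage. The matrices $J$, $N+I$ and $N^T+I$ map $\mathcal S$ into itself and vanish on $\mathcal S^\perp$. On $\mathcal S^\perp$, therefore, $\Gamma_N$ is multiplication by $4-2\operatorname{Re}s\ge0$.

The matrix $N-N^0$ is nonnegative and links only indices in the same stage. For $x\in\mathcal S$, it follows that $x^H(N-N^0)x$ is real and nonnegative. Thus
$$x^H\Gamma_Nx=x^H\Gamma_{N^0}x+2(\operatorname{Re}s)\,x^H(N-N^0)x\ge0.\qquad\square$$

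For changing orders we need bounds that do not depend on the order. When $m=3$, put
$$P=J/3,\qquad Q=I-P,\qquad\psi(z)=\|Pz\|^2-\tfrac13\|Qz\|^2.$$

**Lemma 3.5.** *Let $m=3$ and $\gamma=1$, and let $N$ belong to a Gauss–Seidel order. Then $q:=\Phi_N(z,z')-\frac32(\|z\|^2-\|z'\|^2)$ satisfies both*
$$q\ge\tfrac34\psi(z-z')\qquad\text{and}\qquad q\ge-\tfrac12\big(\psi(z)+\psi(z')\big).\tag{13}$$

*Proof.* Put $S=N-N^T$, $a=(z+z')/2$ and $u=z-z'$. Since $2N=J-I+S$, we have $\Phi_N(z,z')=3\|z\|^2-\langle z,(J-I+S)z'\rangle$. Consequently,
$$q=\|Pa\|^2+4\|Qa\|^2+\tfrac54\|Pu\|^2+\tfrac12\|Qu\|^2-\langle u,Sa\rangle.$$

We have $PSP=0$. Since $S\mathbf 1$ is a permutation of $(2,0,-2)^T$, we also have $\|QSP\|^2=\|PSQ\|^2=8/3$. The squared Frobenius norm of $S$ is $6$, and $QSQ$ is skew-symmetric on a plane, so $\|QSQ\|^2=1/3$. For any $r>0$, Young's inequality gives
$$|\langle u,Sa\rangle|\le\Big(r\|Pa\|^2+\tfrac2{3r}\|Qu\|^2\Big)+\Big(2\|Qa\|^2+\tfrac13\|Pu\|^2\Big)+\Big(\|Qa\|^2+\tfrac1{12}\|Qu\|^2\Big).$$
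Hence
$$q\ge(1-r)\|Pa\|^2+\|Qa\|^2+\tfrac{11}{12}\|Pu\|^2+\Big(\tfrac5{12}-\tfrac2{3r}\Big)\|Qu\|^2.$$
The choice $r=1$ gives $q\ge\frac34\psi(u)$. The choice $r=2$ gives
$$q\ge-\psi(a)-\tfrac14\psi(u)=-\tfrac12\big(\psi(z)+\psi(z')\big).\qquad\square$$

We can now prove the two comparison theorems.

**Theorem 3.6.** *Let $0<\gamma<2$, $m\le5$ and $m(2-\gamma)\le4$. For $\gamma=1$, this means $m\le4$. Suppose that the Jacobian method converges for the model problem of $\mathcal P(B,M)$. Then, with the same $\beta$ and $\gamma$, the method with any fixed list of stages converges for every problem in $\mathcal P(B,M)$. In particular, the Gauss–Seidel method converges in every fixed order.*

*Proof.* By Lemma 3.2, $C\succ0$. Fix $0\le j<n$. Let $\tilde z^k=z^k$ for $j\le k\le n$, let $\tilde z^k=0$ otherwise, and put $\hat z(w)=\sum_k\tilde z^kw^k$. Parseval's identity and Lemma 3.4 give
$$\sum_{k\in\mathbb Z}\Phi_N(\tilde z^k,\tilde z^{k-1})=\frac1{2\pi}\int_0^{2\pi}\hat z(e^{\mathrm i\theta})^H\,\Gamma_N(e^{\mathrm i\theta})\,\hat z(e^{\mathrm i\theta})\,d\theta\ge0.$$
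Since $\Phi_N(0,\cdot)=0$, the left side equals $\Phi_N(z^j,0)+\sum_{k=j+1}^n\Phi_N(z^k,z^{k-1})$. Summing (10), we obtain
$$L_n+c\sum_{k=j+1}^n\|e^k\|^2\le L_j+\Phi_N(z^j,0).\tag{14}$$

With $j=0$, this shows that $y^k\to y^*$ and that $\{\lambda^k\}$ is bounded. Let $\bar\lambda$ be a cluster point. By Lemma 3.1(b), $(y^*,\bar\lambda)$ is a solution, so we may take $\lambda^*=\bar\lambda$ in (14). The right side then tends to zero along a subsequence of indices $j$. Hence $L_n\to0$. $\square$

**Theorem 3.7.** *Let $\gamma=1$ and $m\le3$. Suppose that the Jacobian method converges for the model problem of $\mathcal P(B,M)$. Then, with the same $\beta$, the Gauss–Seidel method converges for every problem in $\mathcal P(B,M)$, even if its order is chosen arbitrarily at each iteration.*

*Proof.* Again $C\succ0$. If $m=2$, append a zero third component to each $z^k$ and put it last in each order. This does not change the forms in (10) and (11). For $k\ge1$, define
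$$V_k=L_k+\tfrac34\|e^k\|_K^2+\tfrac32\|z^k\|^2+\tfrac98\|\zeta^k\|^2+\tfrac38\psi(\zeta^k).$$
Since $\psi(\zeta)\ge-\frac13\|\zeta\|^2$, we have $V_k\ge L_k$.

Add $3/4$ of (11) to (10). Apply the first bound in (13) to the form in (10), and the second bound to the form in (11). The terms involving $\psi$ combine to
$$\tfrac34\psi(\zeta^k)-\tfrac38\big(\psi(\zeta^k)+\psi(\zeta^{k-1})\big)=\tfrac38\psi(\zeta^k)-\tfrac38\psi(\zeta^{k-1}).$$
Therefore
$$V_k+c\|e^k\|^2\le V_{k-1},\qquad k\ge2.$$
It follows that $y^k\to y^*$, that $V_k-L_k\to0$, and that $\{\lambda^k\}$ is bounded. By Lemma 3.1(b), we may take $\lambda^*$ to be a cluster point. The nonincreasing sequence $V_k$ then tends to zero. $\square$

**Remark 2.** For $m=2$, $\gamma=1$, $M\succ0$ and a fixed order, no hypothesis on the Jacobian method is needed. This classical fact [4] also follows from (8), which for the order $1,2$ gives
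$$L_k+\beta\|B_2e_2^k\|^2+2\|e^k\|_M^2\le L_{k-1}+\beta\|B_2e_2^{k-1}\|^2.$$
The argument then ends as in Theorem 3.7.

## 4. Divergence analysis

All examples below have linear mappings, $b=0$, $\mathcal Y_i=\mathbb R^{n_i}$ and an invertible constraint matrix. The only solution is $v^*=0$. A stationary or periodic method therefore converges exactly when its matrix over one period has spectral radius less than one. It diverges when this radius exceeds one.

Both strict inequalities persist when $\mu y$ is added to $g(y)$ with $\mu>0$ small. It is thus enough to construct examples with $M=0$. We take $\beta=1$, since dividing $g$ and $\lambda$ by $\beta$ reduces any penalty to this case.

To describe two-dimensional blocks, identify $\mathbb R^2$ with $\mathbb C$. A Hermitian positive definite $m\times m$ matrix $K$ then represents a real symmetric positive definite matrix with $2\times2$ blocks, and we take $B=K^{1/2}$. The iteration is complex linear, so Lemma 3.1(c) applies directly to the complex matrices.

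For $m\ge3$, let $W$ be the skew-symmetric $m\times m$ matrix whose only nonzero entries are
$$W_{12}=W_{23}=W_{31}=1,\qquad W_{21}=W_{32}=W_{13}=-1.$$
Then $W\mathbf 1=0$ and $\|W\|=\sqrt3$. For $0<\eta\le1$ and $\varepsilon>0$, put
$$K_0=mI-J+\mathrm i\eta W,\qquad K=K_0+\varepsilon I.\tag{15}$$
The kernel of $K_0$ is spanned by $\mathbf 1$, and its other eigenvalues lie in $[m-\sqrt3\eta,\,m+\sqrt3\eta]$. Hence $K\succ0$. The matrix $E$ and the matrices $U$ of the Gauss–Seidel orders do not depend on $\varepsilon$.

**Lemma 4.1.** *Fix $m\ge3$, $0<\gamma<2$, $0<\eta\le1$ and $\tau\ge0$. For all sufficiently small $\varepsilon>0$, the following holds for the matrix $U$ of every Gauss–Seidel order. The recursion (7), (4) with the data (15), $g=0$ and $U_k=U-\tau^2I$ has an exponentially growing solution.*

*Proof.* There are finitely many orders, so we may fix one. Put $U'=U-\tau^2I$ and
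$$\nu=\frac{\mathbf 1^TU'\mathbf 1}{m}=-\frac{m-1}2-\tau^2+\frac{\mathrm i\eta}m\sum_{i,j}N_{ij}W_{ij}.$$
The last sum has exactly three nonzero terms, each equal to $\pm1$. So $\nu$ is not real.

Zero is a simple eigenvalue of $K_0$. Hence $K_0-\sigma U'$ has an eigenvalue $\ell(\sigma)=-\nu\sigma+O(\sigma^2)$ that is analytic near $\sigma=0$. For small $s\ne0$, the matrix (9) is a nonzero multiple of
$$K_0+\varepsilon I-\sigma(s)U',\qquad\sigma(s)=\frac{s^2}{\gamma+(1-\gamma)s}.$$
It is therefore singular whenever $-\ell(\sigma(s))=\varepsilon$.

Now $-\ell(\sigma(s))=(\nu/\gamma)s^2(1+O(s))$. This function is the square of an analytic function $f$ with $f(0)=0$ and $f'(0)^2=\nu/\gamma$. Because $\nu$ is not real, we can choose the sign of $f$ so that $\operatorname{Re}f'(0)>0$. The equation $f(s)=\sqrt\varepsilon$ has a solution
$$s=\sqrt\varepsilon/f'(0)+O(\varepsilon).$$
For small $\varepsilon$, it satisfies $0<|1-s|^2=1-2\operatorname{Re}s+|s|^2<1$. Lemma 3.1(c) completes the proof. $\square$

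**Theorem 4.2.** *Let $0<\gamma<2$ and $m(2-\gamma)>4$. For $\gamma=1$, this means $m\ge5$. There is an invertible matrix $B$ with $m$ blocks of two columns each such that, for all sufficiently small $\mu\ge0$, the Jacobian method converges for*
$$\min\big\{\tfrac\mu2\|y\|^2: By=0\big\},\tag{16}$$
*while the Gauss–Seidel method diverges in each of the $m!$ fixed orders.*

*Proof.* Use (15) with $\mu=0$. Here $D=(m-1+\varepsilon)I$, so
$$C=4D-(2+\gamma)K\succeq\big[m(2-\gamma)-4-(2+\gamma)\sqrt3\,\eta\big]I.$$
Choose $\eta$ so that the bracket is positive. For $m=5$ and $\gamma=1$, the value $\eta=1/6$ suffices. By Lemma 3.2, the Jacobian method converges for every $\varepsilon>0$. By Lemma 4.1 with $\tau=0$, all orders diverge when $\varepsilon$ is small. $\square$

If $\gamma<4/3$, then $m(2-\gamma)\le4$ forces $m\le5$. Theorems 3.6 and 4.2 therefore settle the fixed-order question for all $m$ and all $0<\gamma<4/3$.

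The next example has four blocks, so every fixed order converges by Theorem 3.6. Its iterates oscillate slowly, at a frequency that depends on the pattern of orders. Switching the pattern every quarter period amplifies the oscillation, as in classical parametric resonance [1, §25].

**Theorem 4.3.** *Let $\gamma=1$, $m=4$, $n_i=1$ and $B=((4+\varepsilon)I-J)^{1/2}$, with $\varepsilon>0$ sufficiently small. There is a periodic sequence of the orders $(1,2,3,4)$ and $(4,3,2,1)$ with the following property. For all sufficiently small $\mu\ge0$, the Gauss–Seidel method with these orders diverges for (16), while the Jacobian method converges.*

*Proof.* Take $\mu=0$. Then $C=\varepsilon I+3J\succ0$, so the Jacobian method converges.

For a Gauss–Seidel order, $U_k=-N_k$. Put $X^k=-B^{-1}\lambda^k$ for $k\ge0$, and $X^{-1}=X^0-y^0$. Then $y^k=X^k-X^{k-1}$, and (7) becomes
$$KX^k+N_k(X^k-2X^{k-1}+X^{k-2})=0.\tag{17}$$
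Call the two orders forward and backward. Acting on the state $(X,y)\in\mathbb R^8$, let $A_1(\varepsilon)$ represent two forward iterations. Let $A_2(\varepsilon)$ represent a forward iteration followed by a backward one. By (17), both matrices are analytic at $\varepsilon=0$.

*Step 1: the matrices at $\varepsilon=0$.* Equation (17) says that $X^k=T_k(2X^{k-1}-X^{k-2})$, where $T_k=(3I-N_k^T)^{-1}N_k$. For the forward order,
$$T_k=\frac1{81}\begin{pmatrix}0&27&27&27\\0&9&36&36\\0&12&21&48\\0&16&28&37\end{pmatrix}.$$
For the backward order, the rows and columns are reversed.

Both matrices are stochastic, and their column minima add up to $57/81$. They therefore multiply $\operatorname{osc}X=\max_iX_i-\min_iX_i$ by at most $8/27$. Thus
$$\operatorname{osc}X^k\le\tfrac89\max\{\operatorname{osc}X^{k-1},\operatorname{osc}X^{k-2}\},$$
and the state tends to zero modulo the span of $f_1=(\mathbf 1,0)$ and $f_2=(0,\mathbf 1)$.

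One iteration fixes $f_1$ and sends $f_2$ to $f_1+f_2$. In a fixed basis beginning with $f_1,f_2$, we conclude that
$$A_j(0)=\begin{pmatrix}A'&*\\0&A_j''\end{pmatrix},\qquad A'=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad j=1,2,$$
where $A_j''$ has spectral radius less than one.

*Step 2: the two frequencies.* Substitute $X^k=\mathbf 1+\varepsilon(\chi^k-\frac12\omega^2k^2\mathbf 1)$ into (17). The term of order $\varepsilon$ vanishes if
$$(4I-J)\chi^k+\mathbf 1+N_k\big(\chi^k-2\chi^{k-1}+\chi^{k-2}-\omega^2\mathbf 1\big)=0.\tag{18}$$
When all iterations are forward, (18) holds with
$$\omega^2=\omega_1^2=\tfrac23,\qquad\chi^k=\tfrac1{12}(3,1,-1,-3)^T.$$
When odd iterations are forward and even iterations are backward, it holds with
$$\omega^2=\omega_2^2=\tfrac14,\qquad\chi^{\rm odd}=\tfrac18(1,1,0,-2)^T,\qquad\chi^{\rm even}=\tfrac18(-2,0,1,1)^T.$$
Indeed, for odd $k$ the first two terms of (18) add up to $(\frac32,\frac32,1,0)^T$, and the vector multiplied by $N_k$ is $(\frac12,0,-\frac12,-1)^T$. The even case follows by reversal.

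In both cases $\chi^{k+2}=\chi^k$. Comparing the states at $k=0$ and $k=2$, we find vectors $p_j$ such that
$$\big(A_j(\varepsilon)-I\big)(f_1+\varepsilon p_j)=-2\omega_j^2\varepsilon(f_1+f_2)+O(\varepsilon^2).\tag{19}$$

*Step 3: a quarter period.* An analytic matrix family can be block diagonalized analytically near a point, according to any splitting of its spectrum there into two disjoint sets [8, Chapter II, §4]. Since $A'$ and $A_j''$ have no common eigenvalue, we obtain
$$A_j(\varepsilon)=\Theta_j(\varepsilon)\operatorname{diag}\big(A_j'(\varepsilon),A_j''(\varepsilon)\big)\Theta_j(\varepsilon)^{-1},\qquad\Theta_j(0)=\begin{pmatrix}I&*\\0&I\end{pmatrix},$$
with $A_j'(0)=A'$ and $A_j''(0)=A_j''$.

Multiply (19) by $\Theta_j(\varepsilon)^{-1}$ and read the second coordinate. We have $\Theta_j(\varepsilon)^{-1}(f_1+\varepsilon p_j)=f_1+O(\varepsilon)$, and the second row of $A_j'(\varepsilon)-I$ is $O(\varepsilon)$. Hence the $(2,1)$ entry of $A_j'(\varepsilon)$ is $-2\omega_j^2\varepsilon+O(\varepsilon^2)$.

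Put $h=\sqrt\varepsilon$ and $\Sigma=\operatorname{diag}(1,h,h^{3/2}I_6)$. Then $\Sigma^{-1}\Theta_j(h^2)\Sigma=I+O(h^{1/2})$. The same scaling turns $A_j'(h^2)$ into
$$I+2h\Omega_j+O(h^2),\qquad\Omega_j=\begin{pmatrix}0&1\\-\omega_j^2&0\end{pmatrix}.$$
Let $r_j=\lfloor\pi/(4\omega_jh)\rfloor$. As $h\to0$, the $r_j$-th power of this matrix tends to $\exp(\pi\Omega_j/(2\omega_j))=\Omega_j/\omega_j$. The $r_j$-th power of $A_j''(h^2)$ tends to zero.

*Step 4: amplification.* Combining the two limits gives
$$\Sigma^{-1}A_2(h^2)^{r_2}A_1(h^2)^{r_1}\Sigma\longrightarrow\operatorname{diag}\Big(-\frac{\omega_1}{\omega_2},-\frac{\omega_2}{\omega_1},0,\dots,0\Big).$$
The limit has spectral radius $\omega_1/\omega_2=\sqrt{8/3}>1$. So for small $\varepsilon$ the method diverges when each period consists of $2r_1$ forward iterations followed by $r_2$ forward-backward pairs. $\square$

Finally, the hypothesis of Theorem 3.6 has to concern a symmetric problem. The reason is that a skew-symmetric mapping can imitate a proximal term.

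**Theorem 4.4.** *Let $\gamma=1$ and $m\ge3$. There is a problem (1)-(2) with $\mathcal Y_i=\mathbb R^4$ and strongly monotone linear mappings for which the Jacobian method converges and every fixed Gauss–Seidel order diverges.*

*Proof.* Use (15) with $\eta=1$, and fix $\tau$ with $\tau^2>\|E\|$. Below, $E$, $R$ and $U$ refer to the matrix $K$ of (15). Give block $i$ the variable $(y_i,u_i)\in\mathbb C^2$ and the skew-symmetric mapping
$$g_i(y_i,u_i)=(\tau u_i,-\tau y_i).$$
Impose the constraints $K^{1/2}y=0$ and $u=0$, with multipliers $\lambda$ and $\xi$.

For either decomposition, the equations for $u$ and $\xi$ are
$$-\tau y^k-\xi^{k-1}+u^k=0,\qquad\xi^k=\xi^{k-1}-u^k.$$
Hence $\xi^k=-\tau y^k$ for $k\ge1$, and $u^k=\tau d^k$ for $k\ge2$. The latter identity also holds for $k=1$ if $\xi^0=-\tau y^0$. Substituting it into the equation for $y$ shows that $(y^k,\lambda^k)$ satisfies (7) and (4) with $g=0$ and with $U$ replaced by $U-\tau^2I$.

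For the Jacobian method, $R-4(E-\tau^2I)\succ0$. Lemma 3.2(a) gives $(y^k,\lambda^k)\to0$, and then $(u^k,\xi^k)\to0$. For small $\varepsilon$, Lemma 4.1 gives divergence in every Gauss–Seidel order. Adding a small positive multiple of the identity to each $g_i$ makes the example strongly monotone. $\square$

## 5. Conclusion

With the standard multiplier step, Jacobian convergence for an equality-constrained convex quadratic program guarantees Gauss–Seidel convergence for the whole associated class of variational inequalities, provided that there are at most four blocks and the order is fixed. From five blocks on, the parallel method can converge while all fixed sequential orders diverge. The exact limit is three blocks for changing orders, and two when the hypothesis concerns a single nonsymmetric problem.

These results compare convergence only, not speed. The counterexamples use nearly singular constraint matrices and diverge slowly. We leave open the fixed-order comparison for $6\le m\le4/(2-\gamma)$, a range that occurs only when $\gamma\ge4/3$. We also leave open the exact fixed-order limit when all blocks are scalar. For the three-block case with a fixed order and strongly convex data, sufficient conditions of a different kind can be found in [10, 12].
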